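\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{Approximating Robust Problems with Mixed Budgeted Uncertainty Takes $\Theta((1+1/\eps)^N)$ Nominal Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In robust optimization with mixed uncertainty, a solution is evaluated by a weighted sum of its worst-case costs over $N$ uncertainty sets. For budgeted sets on $n$ items, Dokka, Goerigk and Roy reduced this problem to $(n+1)^N$ nominal problems, which is polynomial only if $N$ is constant.

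We determine how many nominal problems are needed for a $(1+\eps)$-approximation. After $O(\log\log n)$ initial calls to the nominal solver, a sampling method without parameters needs at most $18(1+1/\eps)^N$ calls in expectation, for all $N$ and all $\eps\in(0,1]$. We prove that every black-box algorithm needs $\Omega((1+1/\eps)^N)$ calls, with an absolute constant. For fixed $\eps$, polynomially many calls therefore suffice exactly when $N=O(\log n)$. We also give a deterministic version that preserves the guarantee of an approximate nominal solver, and a polynomial-time $O(1+N/\log n)$-approximation for arbitrary $N$, whose order is best possible for black-box algorithms.
\end{abstract}

\section{Introduction}

Our starting point is a nominal combinatorial problem
\[ \min_{\pmb{x}\in\X} \pmb{c}\pmb{x} \tag{P} \]
over a nonempty set $\X\subseteq\{0,1\}^n$, whose nonnegative costs $\pmb{c}$ are not known precisely. When several uncertainty sets $\cU_1,\ldots,\cU_N$ are plausible descriptions of these costs, Dokka, Goerigk and Roy \cite{dgr} suggest giving them weights $p_j>0$ and solving
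\[ \min_{\pmb{x}\in\X} f(\pmb{x}), \qquad f(\pmb{x})=\sum_{j\in[N]} p_j \max_{\pmb{c}\in\cU_j}\pmb{c}\pmb{x}. \tag{WRP} \]
Following them, we write (B-WRP) if all sets are budgeted, that is,
\[ \cU_j=\Big\{\pmb{c} : c_i=\underline{c}^j_i+d^j_iz_i,\ \sum_{i\in[n]}z_i\le\Gamma^j,\ \pmb{z}\in\{0,1\}^n\Big\} \]
with $\underline{c}^j_i,d^j_i\ge0$ and $\Gamma^j\in[n]$. A single budgeted set can be handled by solving $n+1$ problems of type (P) \cite{bs}. Theorem~2 of \cite{dgr} solves (B-WRP) through $(n+1)^N$ such problems, one for each choice of $N$ dual thresholds, and thus in polynomial time for constant $N$ if (P) is polynomial. Related enumerations are known for uncertainty sets with a constant number of knapsack constraints \cite{poss} or local budgets \cite{gl}.

If an error is allowed, the usual technique is to enumerate a grid. It is used for ordered norms in \cite{cs} and for low-rank concave objectives in \cite{gr,ib}. In \cite{ib}, for example, a sum of $N$ concave functions of linear forms with ranges $[l_j,u_j]$ is approximated by about $\eps^{-N}\prod_j\log(u_j/l_j)$ linear problems. For (B-WRP), a uniform grid of the right scale has about $\binom{\lceil N/\eps\rceil+2N}{N}$ points. This is roughly $(e/\eps)^N$ for small $\eps$, and $6.75^N$ for $\eps=1$. The recent paper \cite{fhks} studies matchings whose cost is a sum of $N$ bottleneck values, which is a case of (B-WRP) with all $\Gamma^j=1$. Among other results, it gives an approximation ratio $O(N)$ with an arbitrarily small constant factor.

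Closest to our method is the approximate brute-force search of Esmer et al.\ \cite{ekmns,ekmns2}. To approximate the smallest member of a monotone family of subsets of $[N]$ with a membership oracle, they sample supersets of the optimum. They show that $1+\eps^\eps/(1+\eps)^{1+\eps}$ is the optimal base of the exponential query count. In our terms, each of their thresholds has only two possible values, and their oracle tests feasibility but does not optimize.

In this paper we replace the $(n+1)^N$ nominal problems of \cite{dgr} by an expected number of
\[ 18\,(1+1/\eps)^N+O(\log\log n), \]
at the price of a factor $1+\eps\le2$ in the objective (Theorem~\ref{th:upper}). We then show that the term $(1+1/\eps)^N$ is optimal up to an absolute constant, simultaneously in $N$ and $\eps$, even for randomized algorithms that pass arbitrary cost vectors to the nominal solver (Theorem~\ref{th:lower}). To our knowledge, neither bound was known. Allowing an error is necessary, as an exact solution requires $n^{\Omega(N)}$ calls for large $n$.

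Section~\ref{sec:upper} presents the sampling method, its deterministic version, and an extension to other types of uncertainty sets. Section~\ref{sec:lower} contains the lower bounds, including a correction to the matroid case of \cite{dgr}. Open questions are collected in Section~\ref{sec:conclusion}.

\section{Sampling Nominal Problems}
\label{sec:upper}

For a nonnegative vector $\pmb{t}$, let $|\pmb{t}|$ be the sum of its entries. Inequalities between vectors hold componentwise, $[s]_+=\max\{s,0\}$, and $\OPT$ is the optimal value of (WRP). We assume $n\ge4$. A \emph{call} is the solution of one instance of (P). For $\pmb{t}\in\R^N_+$, we define nominal costs
\[ a_i(\pmb{t})=\sum_{j\in[N]}\Big(p_j\underline{c}^j_i+\big[p_jd^j_i-t_j/\Gamma^j\big]_+\Big). \]
The first lemma is the reformulation from \cite{bs,dgr} with rescaled dual variables.

\begin{lemma}\label{lem:dual}
For every $\pmb{x}\in\{0,1\}^n$, the following statements hold.
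\begin{enumerate}
\item[(i)] $f(\pmb{x})=\min_{\pmb{t}\ge\pmb{0}}\,(|\pmb{t}|+\pmb{a}(\pmb{t})\pmb{x})$.
\item[(ii)] Each $a_i$ is nonnegative and nonincreasing in $\pmb{t}$.
\item[(iii)] $\pmb{a}(\pmb{0})\pmb{x}\le nf(\pmb{x})$.
\item[(iv)] Some minimizer in (i) has $t_j\in\{0\}\cup\{p_j\Gamma^jd^j_i:i\in[n]\}$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $\pi\ge0$, the sum of the $\Gamma^j$ largest numbers $d^j_ix_i$ is at most $\Gamma^j\pi+\sum_i[d^j_i-\pi]_+x_i$. Equality holds if $\pi$ is the $\Gamma^j$-th largest of them. Substituting $t_j=p_j\Gamma^j\pi$ gives (i) and (iv). Statement (ii) is clear. For (iii), note that $\underline{c}^j_i+d^j_i\le\max_{\pmb{c}\in\cU_j}\pmb{c}\pmb{x}$ whenever $x_i=1$, multiply by $p_j$, and sum.
\end{proof}

Let $\pmb{x}(\pmb{t})$ be an optimal solution of (P) with costs $\pmb{a}(\pmb{t})$, and let $V(\pmb{t})$ be its nominal value. For the analysis, we fix an optimal solution $\pmb{x}^*$ of (B-WRP) and a minimizer $\pmb{y}$ for $\pmb{x}^*$ as in (iv). Thus $\OPT=|\pmb{y}|+\pmb{a}(\pmb{y})\pmb{x}^*$. It is enough to find a vector that dominates $\pmb{y}$ without being much larger, because (i) and (ii) give
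\begin{equation}\label{eq:dom}
V(\pmb{t})\le\OPT-|\pmb{y}| \quad\text{and}\quad f(\pmb{x}(\pmb{t}))\le\OPT+|\pmb{t}-\pmb{y}| \qquad\text{for all }\pmb{t}\ge\pmb{y}.
\end{equation}
We first use this to obtain a starting solution.

\begin{lemma}\label{lem:start}
A solution of value at most $2(N+1)\OPT$ can be found with $O(\log\log n)$ calls.
\end{lemma}
\begin{proof}
By (i) and (iii), $\OPT\le V(\pmb{0})\le n\OPT$. Put $H=\lceil\log_2n\rceil$ and $\tau_h=2^{-h}V(\pmb{0})$ for $h=0,\ldots,H$. Call $h$ good if $V(\tau_h\pmb{1})\le\tau_h$. If $\tau_h\ge\OPT$, then $\tau_h\pmb{1}\ge\pmb{y}$, and $h$ is good by \eqref{eq:dom}. In particular, $0$ is good. Bisection finds a good $h$ such that $h=H$ or $h+1$ is not good. In both cases $\tau_h\le2\OPT$, and $f(\pmb{x}(\tau_h\pmb{1}))\le N\tau_h+V(\tau_h\pmb{1})\le(N+1)\tau_h$.
\end{proof}

Let $\Delta(B)=\{\pmb{t}\in\R^N_+:|\pmb{t}|\le B\}$. The \emph{sampling method} starts with the solution from Lemma~\ref{lem:start} and repeats the following round, which uses one call and does not depend on $\eps$.
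\begin{quote}
Let $B$ be the value under $f$ of the best solution found so far. Draw $\pmb{t}$ uniformly from $\Delta(B)$ and compute $\pmb{x}(\pmb{t})$.
\end{quote}

\begin{theorem}\label{th:upper}
For all $N\ge1$ and $\eps\in(0,1]$, the sampling method finds a $(1+\eps)$-approximation for (B-WRP) after at most $18(1+1/\eps)^N$ rounds in expectation. For $\eps>1$, the expectation is at most $eN(N+1)(1+1/\eps)^N$.
\end{theorem}
\begin{proof}
If $\OPT=0$, the starting solution is optimal. Otherwise, set $q=1+1/N$, $\beta_k=(1+\eps)q^k$ and $K=N^2+N$. Bernoulli's inequality gives $q^K=q^{N^2}q^N\ge2(N+1)$, so initially $B\le\beta_K\OPT$. For $k=0,\ldots,K-1$, we say that the method is in phase $k$ while
\[ \beta_k\OPT<B\le\beta_{k+1}\OPT. \]
As $B$ never increases, no phase is entered twice.

Consider a round in phase $k$. Since $|\pmb{y}|\le\OPT$, the simplex $\pmb{y}+\Delta((\beta_k-1)\OPT)$ is contained in $\Delta(B)$. By \eqref{eq:dom}, the phase ends if $\pmb{t}$ falls into this simplex. Comparing volumes, this has probability
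\[ \left(\frac{(\beta_k-1)\OPT}{B}\right)^N\ge\left(\frac{\beta_k-1}{q\beta_k}\right)^N\ge\frac1e\left(\frac{\eps}{1+\eps}\right)^N\left(1+\frac{1-q^{-k}}{\eps}\right)^N. \]
The expected number of rounds in all phases together is therefore at most
\[ e\,(1+1/\eps)^N\sum_{k=0}^{K-1}\left(1+\frac{1-q^{-k}}{\eps}\right)^{-N}. \]
Each summand is at most one, which proves the second claim.

Now let $\eps\le1$ and $\kappa=\min\{k,N\}$. From $q^k\ge1+\kappa/N$ we get $1-q^{-k}\ge\kappa/(2N)$. By convexity, $(3/2)^s\le1+s/2$ for $s\in[0,1]$. Hence the $k$-th summand is at most $(1+\kappa/(2N))^{-N}\le(2/3)^\kappa$, and the sum is at most $3+N^2(2/3)^N$. This expression is largest for $N=5$, where it is below $6.3$. Finally, $6.3e<18$.
\end{proof}

By Markov's inequality, stopping after twice the stated number of rounds gives success probability at least $1/2$.

Real random numbers can be avoided if $\eps$ is given. Take $m=\lceil4N(N+1)(1+1/\eps)\rceil$ and draw $\pmb{t}$ uniformly from $\Delta(B)\cap(B/m)\Z^N$. In phase $k$, put $s=(\beta_k-1)\OPT/B\ge\eps/(2+2\eps)$ and $m'=\lfloor sm\rfloor-N\ge sm(1-1/(2N))$. Rounding $\pmb{y}$ up to the grid shows that $\pmb{y}+\Delta(sB)$ contains at least $\binom{m'+N}{N}$ of the $\binom{m+N}{N}$ grid points. This fraction is at least $(m'/m)^N\ge s^N/2$. So the bounds at most double, and each round takes polynomial time apart from its call.

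The argument is not restricted to budgeted sets. Consider sets of the form
\begin{equation}\label{eq:sep}
\cU_j=\Big\{\underline{\pmb{c}}^j+\pmb{z}:\pmb{0}\le\pmb{z}\le\pmb{d}^j,\ \sum_{i\in[n]}g_{ki}(z_i)\le1\ \ \forall k\in I_j\Big\},
\end{equation}
where $I_1,\ldots,I_N$ partition $[M]$ and the $g_{ki}$ are continuous, convex and nonnegative with $g_{ki}(0)=0$. This covers knapsack uncertainty, local budgets, and the relevant upper part of an axis-parallel ellipsoid. Different types can be mixed.

\begin{corollary}
For sets of the form \eqref{eq:sep} with $M\ge1$ constraints in total, the bounds on the number of calls in Lemma~\ref{lem:start} and Theorem~\ref{th:upper} hold with $M$ in place of $N$.
\end{corollary}
\begin{proof}
Both proofs use only (i)--(iii). For $\pmb{t}\in\R^M_+$, put
\[ a_i(\pmb{t})=\sum_{j\in[N]}\ \max_{0\le z\le d^j_i}\Big(p_j(\underline{c}^j_i+z)-\sum_{k\in I_j}t_kg_{ki}(z)\Big). \]
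Then (ii) holds. The point $\pmb{z}=\pmb{0}$ satisfies all $M$ constraints strictly, so Lagrangian duality applies and the dual optimum is attained. Items with $x_i=0$ contribute zero to the dual function, which gives (i). Without changing $\cU_j$, we may decrease each $d^j_i$ until $z_i=d^j_i$ is attained in $\cU_j$. Then (iii) follows as before.
\end{proof}

We return to (B-WRP) and remove the randomness. As in the derandomizations of \cite{fgls,ekmns}, we combine greedy covers of small blocks. In the remainder of this section, constants in the $O$-notation may depend on $\eps$.

\begin{lemma}\label{lem:cover}
Fix a rational $\eps>0$. In time $(1+1/\eps)^N2^{O(\sqrt N\log(N+1))}$, one can compute a set $T\subseteq\R^N_+$ such that for every $\pmb{u}\in\R^N_+$ with $\max_ju_j=1$, some $\pmb{t}\in T$ satisfies $\pmb{t}\ge\pmb{u}$ and $|\pmb{t}|\le(1+\eps)|\pmb{u}|$.
\end{lemma}
\begin{proof}
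Let $\delta=\eps N/(N+1+\eps)$, $\eta=\eps/(N(N+1))$ and $m=N\lceil1/\eta\rceil$. Then
\[ (1+\delta)(1+N\eta)=1+\eps \qquad\text{and}\qquad 1+1/\delta=(1+1/\eps)(1+1/N). \]
Split $[N]$ into at most $\lceil\sqrt N\rceil$ blocks of size at most $\lceil\sqrt N\rceil$. Consider a block of size $b$ and a number $s\in\{0,\ldots,m\}$, and put $r=\lfloor\delta s\rfloor$. Among the vectors in $\Z^b_+$ with sum $s+r$, the fraction that dominates a given vector in $\Z^b_+$ with sum $s$ is
\[ \binom{r+b-1}{b-1}\Big/\binom{s+r+b-1}{b-1}=\prod_{i=1}^{b-1}\frac{r+i}{s+r+i}\ge(1+1/\delta)^{-b}. \]
By averaging, each step of the greedy set cover algorithm covers at least this fraction of the remaining vectors with sum $s$. There are at most $(m+1)^b$ of them, so it stops after at most $1+(1+1/\delta)^bb\ln(m+1)$ steps. Its running time is $2^{O(\sqrt N\log(N+1))}$.

For each block, take the union of these covers over all $s$. Let $T$ be the product of the unions, scaled by $\eta$. It has at most
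\[ (1+1/\delta)^N\big((m+1)(1+N\ln(m+1))\big)^{\lceil\sqrt N\rceil} \]
elements, which is within the claimed bound. Given $\pmb{u}$, put $z_j=\lceil u_j/\eta\rceil$, so that $|\pmb{z}|\le m$. Covering $\pmb{z}$ block by block gives $\pmb{t}\in T$ with $\pmb{t}\ge\pmb{u}$ and $|\pmb{t}|\le(1+\delta)(|\pmb{u}|+N\eta)$. As $|\pmb{u}|\ge1$, this is at most $(1+\eps)|\pmb{u}|$.
\end{proof}

The resulting algorithm also works if (P) can only be approximated. The two errors affect different parts of the objective, so they do not accumulate.

\begin{theorem}\label{th:det}
Fix a rational $\eps>0$. If (P) with nonnegative costs has a deterministic polynomial-time $(1+\eps)$-approximation algorithm, then (B-WRP) has a deterministic $(1+\eps)$-approximation algorithm whose running time is $(1+1/\eps)^{N+o(N)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Run the nominal algorithm with costs $\pmb{a}(\pmb{t})$ for $\pmb{t}=\pmb{0}$ and for all $\pmb{t}\in\tau T$, where $\tau$ ranges over the at most $nN$ values $p_j\Gamma^jd^j_i$. Return the best solution found. By (iv), either $\pmb{y}=\pmb{0}$ or $\max_jy_j$ is one of these values. Hence one of the vectors satisfies $\pmb{t}\ge\pmb{y}$ and $|\pmb{t}|\le(1+\eps)|\pmb{y}|$. The corresponding solution $\pmb{x}$ has
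\[ f(\pmb{x})\le|\pmb{t}|+\pmb{a}(\pmb{t})\pmb{x}\le(1+\eps)|\pmb{y}|+(1+\eps)\pmb{a}(\pmb{y})\pmb{x}^*=(1+\eps)\OPT. \qedhere \]
\end{proof}

For example, vertex cover keeps its ratio of $2$ under mixed budgeted uncertainty, with a running time of $2^{N+o(N)}$ times a polynomial. For large $N$, we can instead insist on polynomial time.

\begin{corollary}\label{cor:poly}
Suppose that (P) is polynomially solvable. Then (B-WRP) has a polynomial-time approximation scheme for $N=O(\log n)$, and a deterministic polynomial-time $2\lceil N/\log_2n\rceil$-approximation for arbitrary $N$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:det}. For the second, split $[N]$ into $k\le\lceil\log_2n\rceil$ groups of size at most $b=\lceil N/\log_2n\rceil$. Let $\pmb{y}'\in\R^k_+$ consist of the maxima of $\pmb{y}$ over the groups. Apply Lemma~\ref{lem:cover} in dimension $k$ with $\eps=1$, and use the same scales $\tau$ as above. Together with $\pmb{0}$, this gives polynomially many vectors, one of which satisfies $\pmb{t}'\ge\pmb{y}'$ and $|\pmb{t}'|\le2|\pmb{y}'|\le2|\pmb{y}|$. Repeating each entry of $\pmb{t}'$ across its group yields $\pmb{t}\ge\pmb{y}$ with $|\pmb{t}|\le2b|\pmb{y}|$. By \eqref{eq:dom}, $f(\pmb{x}(\pmb{t}))\le2b\OPT$.
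\end{proof}

\section{Lower Bounds}
\label{sec:lower}

A \emph{black-box algorithm} knows the uncertainty sets and their weights, but learns about $\X$ only through calls. In a call, it chooses any $\pmb{w}\in\R^n$ and receives some minimizer of $\pmb{w}\pmb{x}$ over $\X$. It may be adaptive and randomized, and its computing time is not restricted. We first construct a random vector that is hard to dominate, and then hide it in an instance of (B-WRP).

\subsection{Probabilistic Setup}

Put $\alpha=1+\eps$ and $D=N+1$. Let $\pmb{Y}=(Y_0,\ldots,Y_N)$ have independent entries, each with an atom of mass $\eps/\alpha$ at zero and density $\alpha^{-2}e^{-s/\alpha}$ for $s>0$. This distribution is known in information theory as the optimal input for a channel with additive exponential noise \cite{verdu}. It has mean $1$ and variance $2\alpha-1$.

We use the Kolmogorov--Rogozin inequality (see \cite{esseen}) in the following form. Fix $\lambda>0$ and let $L(\xi)=\sup_s\Pr(s\le\xi\le s+\lambda)$. There is an absolute constant $C_0$ such that all independent real random variables $\xi_j$ satisfy
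\begin{equation}\label{eq:kr}
L\Big(\sum_j\xi_j\Big)\le C_0\Big(\sum_j(1-L(\xi_j))\Big)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:hide}
There is an absolute constant $C$ with the following property. For all $N\ge1$ and $\eps>0$, there is $S\in[0,8D]$ such that the event $A=\{S\le|\pmb{Y}|\le S+\eps\}$ has positive probability, and every $\pmb{u}\in\R^D_+$ with $|\pmb{u}|\le\alpha(S+3\eps)$ satisfies
\[ \Pr(\pmb{Y}\le\pmb{u}\mid A)\le
\begin{cases}
C\,(\eps/\alpha)^N&\text{if }\eps\le1,\\
CN(\eps/\alpha)^N&\text{if }\eps>1.
\end{cases} \]
\end{lemma}
\begin{proof}
We begin with a bound that holds for any $S\ge0$. By increasing $\pmb{u}$, we may assume $|\pmb{u}|=\alpha(S+3\eps)$. Restrict the distribution of $Y_j$ to $[0,u_j]$ and multiply it by $e^{s/\eps}$. The resulting measure has an atom $\eps/\alpha$ at zero and density $\alpha^{-2}e^{s/(\alpha\eps)}$ on $(0,u_j]$. It therefore equals $(\eps/\alpha)e^{u_j/(\alpha\eps)}$ times the distribution of $[u_j-\alpha\eps E_j]_+$, where $E_j$ is exponential with mean one. Take the $E_j$ independent, and put
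\[ \xi_j=\min\{E_j,u_j/(\alpha\eps)\},\qquad Z=\sum_{j=0}^N\xi_j. \]
Then $\sum_j[u_j-\alpha\eps E_j]_+=|\pmb{u}|-\alpha\eps Z$. As $|\pmb{Y}|\ge S$ on $A$, we obtain
\begin{align}
\Pr(\pmb{Y}\le\pmb{u},\,A)&\le e^{-S/\eps}\,\E\big[e^{|\pmb{Y}|/\eps}\,\mathbf{1}_{\{\pmb{Y}\le\pmb{u}\}}\mathbf{1}_A\big]\notag\\
&=e^3(\eps/\alpha)^D\Pr\big(S\le|\pmb{u}|-\alpha\eps Z\le S+\eps\big).\label{eq:tilt}
\end{align}

Let $\eps>1$. By Markov's inequality, $\Pr(|\pmb{Y}|\le2D)\ge1/2$. So some $S\in\{0,\ldots,2D-1\}$ has $\Pr(A)\ge1/(4D)$. The claim follows by bounding the last probability in \eqref{eq:tilt} by one.

Now let $\eps\le1$. Then $|\pmb{Y}|$ has mean $D\ge2$ and variance at most $3D$. The inequalities of Cantelli and Chebyshev give
\[ \Pr(|\pmb{Y}|<D/2)\le\frac{12}{12+D}\le\frac67,\qquad \Pr\Big(\big||\pmb{Y}|-D\big|>7\sqrt D\Big)\le\frac3{49}. \]
With probability at least $4/49$, the sum $|\pmb{Y}|$ thus lies in a fixed subinterval of $[D/2,8D]$ of length at most $14\sqrt D$. We cover it by at most $15\sqrt D/\eps$ intervals of length $\eps$ that start inside it. This gives $S\in[D/2,8D]$ with
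\begin{equation}\label{eq:window}
\Pr(A)\ge\frac{\eps}{200\sqrt D}.
\end{equation}

We claim that the last probability in \eqref{eq:tilt} is $O(D^{-1/2})$, with an absolute constant. The event in question confines $Z$ to an interval of length $1/\alpha\le1$, whose left endpoint is at least $S/\alpha\ge D/4$. Let $J$ be the set of indices with $u_j/(\alpha\eps)\ge1/16$.

If $J$ has fewer than $D/16$ elements, then $\E Z\le D/16+D/16=D/8$. The variance of $Z$ is at most $\sum_j\E[E_j^2]=2D$. By Chebyshev's inequality, $\Pr(Z\ge D/4)\le128/D$.

Otherwise, we use \eqref{eq:kr} with $\lambda=1/32$. For $j\in J$, the variable $\xi_j$ lies in $[0,1/32)$ with probability $1-e^{-1/32}\ge1/33$, and in $[1/16,\infty)$ with probability $e^{-1/16}\ge1/33$. Every interval of length $\lambda$ misses one of these sets, so $1-L(\xi_j)\ge1/33$. Hence $L(Z)\le C_0\sqrt{528/D}$, and an interval of length one has probability at most $32L(Z)$. This proves the claim.

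Dividing \eqref{eq:tilt} by \eqref{eq:window} now gives a bound of $O((\eps/\alpha)^D/\eps)=O((\eps/\alpha)^N)$.
\end{proof}

\subsection{Results}

A call with arbitrary costs could reveal much more than a test of the form $\pmb{Y}\le\pmb{u}$. We prevent this by making many copies of each uncertain item. The copies do not change the robust value of the hidden solution, but a nominal objective has to pay for all of them.

\begin{theorem}\label{th:lower}
There is an absolute constant $\gamma>0$ such that, for all $N\ge1$ and $\eps\in(0,N]$, there are $N$ budgeted sets on $n=O(N^6(1+1/\eps)^2)$ items, with $\Gamma^j=p_j=1$, for which the following holds. If a black-box algorithm makes at most $Q$ calls and returns, for every $\X$, a $(1+\eps)$-approximation for (B-WRP) with probability at least $1/2$, then
\[ Q+1\ge
\begin{cases}
\gamma\,(1+1/\eps)^N&\text{if }\eps\le1,\\
\gamma\,(1+1/\eps)^N/N&\text{if }\eps>1.
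\end{cases} \]
\end{theorem}
\begin{proof}
We identify solutions with sets of items and write $w(X)=\sum_{i\in X}w_i$. Take $S$ and $A$ from Lemma~\ref{lem:hide}, and put
\[ \eta=\eps/D,\qquad \theta=\alpha(S+2\eps)/\eta,\qquad m=\lfloor\theta\rfloor+1\le10D^2(1+1/\eps)+1. \]
There are $m$ \emph{unit items} with $\underline{c}^1_i=1$. For each $j\in[N]$ and $\ell\in[m]$, there is a group $G_{j\ell}$ of $Nm$ further items with $d^j_i=\ell$. All other costs and deviations are zero. So $n=m+N^2m^2$, and
\[ f(X)=\#\{\text{unit items in }X\}+\sum_{j\in[N]}\max\{\ell:X\cap G_{j\ell}\ne\emptyset\}, \]
where $\max\emptyset=0$. The family $\X^>=\{X:f(X)>\theta\}$ is nonempty and closed under adding items. For $\pmb{z}=(z_0,\ldots,z_N)\in\{0,\ldots,m\}^D$, let $X(\pmb{z})$ consist of the first $z_0$ unit items and of the entire groups $G_{jz_j}$ with $j\in[N]$ and $z_j>0$. These sets are distinct, and $f(X(\pmb{z}))=|\pmb{z}|$.

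We say that $\pmb{w}\in\R^n$ \emph{exposes} $\pmb{z}$ if $w(X(\pmb{z}))<\min_{X\in\X^>}w(X)$. We claim that for every $\pmb{w}$ there is $\pmb{v}\in\Z^D_+$ such that
\begin{equation}\label{eq:expose}
|\pmb{v}|\le\theta+1,\qquad\text{and}\qquad\pmb{z}\le\pmb{v}\ \text{ for every $\pmb{z}$ exposed by $\pmb{w}$.}
\end{equation}

Suppose first that $\pmb{w}$ has negative entries, with sum $-\omega$. Replace them by zero. This increases $w(X(\pmb{z}))$ by at most $\omega$. It increases the minimum over $\X^>$ by exactly $\omega$, because both minima are attained by sets that contain all the affected items. Exposed vectors thus remain exposed, and we may assume $\pmb{w}\ge\pmb{0}$.

Let $W=\min_{X\in\X^>}w(X)$. If $W=0$, nothing is exposed, so let $W>0$. Let $v_0$ be the largest $\ell\in\{0,\ldots,m\}$ such that the $\ell$ cheapest unit items together cost less than $W$. For $j\in[N]$, let $v_j$ be the largest $\ell$ with $w(G_{j\ell})<W$, or zero if there is none. Clearly $\pmb{z}\le\pmb{v}$ for every exposed $\pmb{z}$.

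To bound $|\pmb{v}|$, let $X'$ consist of the $[v_0-1]_+$ cheapest unit items and of one cheapest item from each group $G_{jv_j}$ with $v_j>0$. The unit items in $X'$ cost at most $(1-1/m)W$, since the most expensive of the $v_0\le m$ items has been left out. Each of the at most $N$ other items costs less than $W/(Nm)$. Hence $w(X')<W$, and $X'\notin\X^>$. This gives $|\pmb{v}|-1\le f(X')\le\theta$, which proves \eqref{eq:expose}.

Now draw $\pmb{Y}$ conditioned on $A$, put $z_j=\lceil Y_j/\eta\rceil$, and let
\[ \X=\X^>\cup\{X(\pmb{z})\}. \]
We have $|\pmb{z}|\le(S+\eps)/\eta+D=\theta/\alpha<m$. So $X(\pmb{z})$ is defined, and it is the only $(1+\eps)$-approximation in $\X$. The solver returns $X(\pmb{z})$ if $\pmb{w}$ exposes $\pmb{z}$. Otherwise it returns the lexicographically first minimizer over $\X^>$. In both cases the answer is correct.

Fix the random bits of the algorithm, and run it for at most $Q$ calls while always answering with the first minimizer over $\X^>$. The calls and the output of this reference run do not depend on $\pmb{Y}$. The run on $\X$ is identical to it unless one of these calls exposes $\pmb{z}$. Success therefore requires that a reference call exposes $\pmb{z}$, or that the reference output is $X(\pmb{z})$. The latter holds for at most one $\pmb{z}$ with $|\pmb{z}|\le\theta/\alpha$. Together with \eqref{eq:expose}, we obtain at most $Q+1$ fixed vectors $\pmb{v}$ with $|\pmb{v}|\le\theta+1$ such that success implies $\pmb{Y}\le\eta\pmb{v}$ for one of them.

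Since $\eta(\theta+1)\le\alpha(S+3\eps)$, Lemma~\ref{lem:hide} applies to each $\eta\pmb{v}$. A union bound and averaging over the random bits give $1/2\le(Q+1)C(\eps/\alpha)^N$ for $\eps\le1$, and the same with an additional factor $N$ for $\eps>1$. The theorem follows with $\gamma=1/(2C)$.
\end{proof}

On these instances, the $O(\log\log n)$ initial calls are $O((1+1/\eps)^N)$ for $\eps\le1$. So Theorems~\ref{th:upper} and~\ref{th:lower} match up to an absolute constant. As the instances have polynomial size, both parts of Corollary~\ref{cor:poly} are tight as well.

\begin{corollary}
The following statements hold for black-box algorithms.
\begin{enumerate}
\item[(a)] For fixed $\eps>0$ and $N=N(n)$, a $(1+\eps)$-approximation with $n^{O(1)}$ calls exists if and only if $N=O(\log n)$.
\item[(b)] There are families with $N=\Theta(n^{1/6})$ on which no ratio $o(N/\log n)$ can be achieved with $n^{O(1)}$ calls.
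\item[(c)] For fixed $N$, an exact solution requires $\Omega(n^{N/2})$ calls.
\end{enumerate}
\end{corollary}
\begin{proof}
Instances can be padded with unused items and with sets $\cU_j=\{\pmb{0}\}$. In (a), sufficiency follows from Theorem~\ref{th:upper}. If $N/\log n$ is unbounded, apply Theorem~\ref{th:lower} with $\min\{N,\lfloor\log^2n\rfloor\}$ sets. For (b), note that $\eps\ge1$ gives instances with $O(N^6)$ items, and that $(1+1/\eps)^N\ge2^{N/\eps}$. For (c), choose $\eps=\Theta(n^{-1/2})$.
\end{proof}

Finally, we consider exact solutions for explicitly given problems. Corollary~4 in the arXiv version of \cite{dgr} asserts that (B-WRP) is polynomial on matroids for unbounded $N$, with selection and spanning trees as examples. It is derived from the submodularity of $f$. However, submodular minimization is hard under constraints of this kind \cite{sf}, and the next result shows that the assertion fails unless $\mathrm{P}=\mathrm{NP}$. Related hardness results for local budgets are given in \cite{gl}.

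\begin{theorem}
Let $\Gamma^j=p_j=1$ for all $j$. Then (B-WRP) is NP-hard for selection. For spanning trees and shortest paths, it is NP-hard and W[1]-hard with parameter $N$. Under the exponential time hypothesis, these two problems have no $(1+\eps)$-approximation in time $g(N)(n/\eps)^{o(N)}$ for any computable $g$.
\end{theorem}
\begin{proof}
All values $\underline{c}^j_i$ are zero. For selection, take the edges of a graph as items. Use one set for each vertex, with deviation one on its incident edges and zero elsewhere. A selection of $\binom k2$ edges with value at most $k$ exists if and only if there is a $k$-clique.

For the other claims, take a graph with $k\ge2$ vertex classes, each numbered by $[q]$. Deciding whether there is a clique with one vertex per class is NP-hard and W[1]-hard, and it cannot be done in time $g(k)(kq)^{o(k)}$ under the exponential time hypothesis \cite{cygan}. We may assume that every two classes are joined by an edge. The items are the edges between different classes, and a solution chooses one edge for each pair of classes. These solutions are the spanning trees, and also the end-to-end paths, of a chain of $\binom k2$ bundles of parallel edges.

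For each class we use two sets, so $N=2k$. An edge with endpoint $v\in[q]$ in this class has deviations $v$ and $q-v$ in them, and all other edges have deviation zero. The two sets contribute $q+\max v-\min v$, where $v$ ranges over the chosen endpoints in the class. Hence $\OPT=kq$ if the clique exists, and $\OPT\ge kq+1$ otherwise. An approximation with $\eps=1/(2kq)$ distinguishes these cases.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that each additional budgeted set in a mixture multiplies the number of nominal problems needed for a $(1+\eps)$-approximation by $1+1/\eps$. Sampling dual thresholds from a simplex whose size is the current best value attains this bound for all $\eps\le1$ at once. It remains open whether a deterministic algorithm can also come within a constant factor of the lower bound, and whether the structure of specific problems, such as shortest paths, allows a smaller base. Our analysis concerns the worst case, and the behavior of the sampling method on real-world data has yet to be tested.

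\begin{thebibliography}{99}

\bibitem{bs} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{cs} D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{STOC}, 2019. arXiv:1811.05022.

\bibitem{cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}, Chapters 13 and 14. Springer, 2015.

\bibitem{dgr} T.~Dokka, M.~Goerigk, and R.~Roy. Mixed uncertainty sets for robust combinatorial optimization. arXiv:1812.04895, 2018.

\bibitem{ekmns} B.~C. Esmer, A.~Kulik, D.~Marx, D.~Neuen, and R.~Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.

\bibitem{ekmns2} B.~C. Esmer, A.~Kulik, D.~Marx, D.~Neuen, and R.~Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.

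\bibitem{esseen} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 5:210--216, 1966.

\bibitem{fgls} F.~V. Fomin, S.~Gaspers, D.~Lokshtanov, and S.~Saurabh. Exact algorithms via monotone local search. \emph{Journal of the ACM}, 66(2), 2019.

\bibitem{fhks} J.~Friemel, T.~Hoitz, P.~Keldenich, and A.~Schmidt. Matching with multiple bottlenecks: Parameterized complexity and approximation. arXiv:2610.06111, 2026.

\bibitem{gl} M.~Goerigk and S.~Lendl. Robust combinatorial optimization with locally budgeted uncertainty. arXiv:2008.12076, 2020.

\bibitem{gr} V.~Goyal and R.~Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. \emph{Operations Research Letters}, 41(2):191--196, 2013.

\bibitem{ib} R.~Iyer and J.~Bilmes. Near optimal algorithms for hard submodular programs with discounted cooperative costs. In \emph{AISTATS}, 2019. arXiv:1902.10172.

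\bibitem{poss} M.~Poss. Robust combinatorial optimization with knapsack uncertainty. \emph{Discrete Optimization}, 27:88--102, 2018.

\bibitem{sf} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40(6):1715--1737, 2011.

\bibitem{verdu} S.~Verd\'u. The exponential distribution in information theory. \emph{Problems of Information Transmission}, 32(1):86--95, 1996.

\end{thebibliography}

\end{document}
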